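\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{Heavy Tails of Energy-Distance Minimizers:\\ A Dimension-Free Threshold at Tail Index Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal output of an ensemble model trained with the energy distance is an $N$-point minimizer of that distance. We ask when such minimizers have the tail of their target. For targets whose norm is regularly varying with index $a<2$, in any dimension, the $k$th largest norm is asymptotically correct and the Hill estimator is consistent whenever $k\to\infty$ and $k=o(N)$. The same holds at $a=2$ if also $k\ge N^{\epsilon}$. The targets may depend on $N$, as posterior predictive laws do, and in this generality the threshold is sharp. For every $a>2$ we construct asymptotically Pareto targets, in a fixed dimension, whose unique optimal ensembles omit a tail that should contain polynomially many points. This cannot happen in the plane. For every probability measure on $\R^2$, an optimal ensemble of diameter $D$ matches smoothed counts in every disc of radius $r$ to within $O(\log^2(2N+D/r))$ points. The positive results require only that moving a single point cannot lower the loss.
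\end{abstract}

\section{Introduction}

A learned operator on probability measures receives one ensemble and returns another. In forecasting and Bayesian inference, the few largest members of the output often matter most. Whether they are correct depends on the architecture, and also on what the training objective asks of it.

Hargenrader, Calvello and Chen \cite{hcc} train transformers on heavy-tailed planar measures with the V-statistic energy distance. They find that this distance needs large samples to detect a change in the tail. They also observe that trained models can score better than an independent sample from the target. They examine the outputs with a Hill diagnostic and propose a closer study of tail approximation as a guide to choosing objectives.

These observations leave a basic question open. The objective rewards a deterministic arrangement of points, so extreme value theory for independent samples does not describe the output it prefers. If the model minimizes the loss perfectly, does its output have the right tail? We show that the answer depends on the tail index and on the dimension.

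\subsection{Related work}

Three lines of research bear on this question.

\paragraph{Minimizers of the energy distance.}
Mak and Joseph \cite{mj} call these minimizers \emph{support points}. They prove weak convergence to the target (see also \cite{fh}). Under moment and eigenvalue conditions they prove an integration rate that improves on $N^{-1/2}$ by a logarithmic factor. Colasanto et al.\ \cite{cffm} obtain the sharp order $N^{-(1+1/\beta)/2}$ of the unsquared distance for Ahlfors $\beta$-regular targets. For a regular planar density, this controls a fixed smoothed count to within $N^{1/4}$ points. Theorem~\ref{thm:plane} gives a polylogarithmic bound with no regularity assumption. Li \cite{li} shows that support points can leave a convex support. Hedenmalm and Xie \cite{hx} obtain discrepancy of order $1/N$ for a different energy on compact Riemann surfaces.

\paragraph{Scoring rules and tails.}
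Brehmer and Strokorb \cite{bs} show that a forecast with the wrong tail can have a nearly optimal expected score. Bladt and {\O}hlenschl{\ae}ger \cite{bo} apply scores to normalized upper order statistics for tail inference. Our question concerns the locations of the points that minimize the loss at a given ensemble size.

\paragraph{Higher-order potential theory.}
Our planar proof uses two known ideas. The first is the weighted positivity of the bilaplacian, which Mayboroda and Maz'ya \cite{mm} used to bound gradients in arbitrary domains. We derive the version we need from a kernel factorization. The second is the one-sided bound on the Laplacian in the biharmonic obstacle problem, due to Frehse \cite{frehse} and Caffarelli and Friedman \cite{cf}.

\subsection{Contributions}

We prove three kinds of result.
\begin{itemize}
\item \textbf{Tail recovery in any dimension.} Optimal ensembles reproduce the radial tail of regularly varying targets with index $a<2$ at all intermediate ranks, and with $a=2$ at intermediate ranks above $N^\epsilon$ (Theorems~\ref{thm:free} and~\ref{thm:tail}).
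\item \textbf{Sharpness.} For every $a>2$, recovery fails at polynomial ranks for some $N$-dependent targets, in each odd dimension $d>3+4/(a-2)$ (Theorem~\ref{thm:fail}).
\item \textbf{All targets in the plane.} For any target on $\R^2$, smoothed counts at scale $r$ are correct to within $O(\log^2(2N+D/r))$ points, where $D$ is the ensemble diameter (Theorem~\ref{thm:plane}).
\end{itemize}

\section{Background: The ensemble that the objective asks for}

For a target $\mu\in\mathcal P(\R^d)$ and an ensemble $X=(x_1,\dots,x_N)$, whose points we call \emph{members}, set
\begin{equation}\label{eq:J}
J_\mu(X)=\frac2N\sum_i\int\bigl(|x_i-y|-|y|\bigr)\mu(\mathrm dy)-\frac1{N^2}\sum_{i,j}|x_i-x_j| .
\end{equation}
If $\mu$ has a first moment, this is the squared energy distance \cite{sr} up to a constant. For any $\mu$, the function $J_\mu$ is continuous. It is also coercive, because $\sum_{i,j}|x_i-x_j|\le2(N-1)\sum_i|x_i|$. We call its minimizers \emph{optimal}.

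The objective in \cite{hcc} compares the model output with a sample from a random output measure. Condition on the input ensemble, and let $\bar\mu$ be the conditional mean of the output measure, that is, the posterior predictive law. Since \eqref{eq:J} is affine in $\mu$, the conditional expected loss of an output $X$ is $J_{\bar\mu}(X)$ plus a constant. The best possible output is therefore optimal for $\bar\mu$. This target depends on $N$ and has no simple form, so we seek results that are uniform over targets.

\begin{definition}\label{def:index}
A sequence $\mu_N\in\mathcal P(\R^{d_N})$ has \emph{tail index} $a>0$ if, for some function $S$ that is regularly varying with index $-a$,
\[
\mu_N(|y|>R)/S(R)\to1\qquad\text{as }\min(N,R)\to\infty .
\]
\end{definition}

A fixed target with regularly varying norm is a special case. No assumption is made on angular dependence. For ranks $k=k_N\to\infty$ with $k/N\to0$, let $b=b_N$ satisfy $NS(b)/k\to1$. The target then assigns about $k$ members to $\{|y|>b\}$. Write $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ for the ordered norms of the members. The Hill estimator \cite{hill} is
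\[
\widehat a_k=\Bigl(\frac1k\sum_{j\le k}\log\frac{|x|_{(j)}}{|x|_{(k+1)}}\Bigr)^{-1}.
\]

\section{Methods}

\subsection{Stable ensembles and their potentials}

\begin{definition}
An ensemble is \emph{stable} for $\mu$ if moving any one member to any other location does not decrease $J_\mu$.
\end{definition}

Optimal ensembles are stable. Write $\tau(f)=\int f\dd\tau$. For a finite signed measure $\tau$ of total mass zero, define
\[
K(x,y)=|x|+|y|-|x-y|,\qquad K\tau(x)=\int K(x,y)\,\tau(\mathrm dy).
\]
Here $0\le K(x,y)\le2\min(|x|,|y|)$. A change of origin changes $K\tau$ only by a constant. We measure the error of an ensemble in units of members, setting
\[
\sigma=\sum_i\delta_{x_i}-N\mu,\qquad u=K\sigma .
\]
Moving $x_i$ to $z$ changes $J_\mu$ by $2N^{-2}\bigl(u(z)-u(x_i)+|z-x_i|\bigr)$. Stability is therefore equivalent to
\begin{equation}\label{eq:stable}
u(x_i)\le u(z)+|z-x_i|\qquad\text{for all $i$ and all }z\in\R^d .
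\end{equation}

\subsection{An obstacle problem}

In odd dimension $d=2m-1$, let $L$ be the positive multiple of $(-\Delta)^m$ with $L(-|x|)=\delta_0$. Then $LK\tau=\tau$. We treat the plane as a subset of $\R^3$, where $L=\Delta^2/(8\pi)$.

By \eqref{eq:stable}, $u$ lies above a $1$-Lipschitz function and touches it at the members. Away from the members, $Lu\le0$. Target mass can go unrepresented where $u$ is high, since no member gains by moving there. We bound this effect in any dimension by a weighted energy inequality, and in the plane by a barrier. In higher dimensions we build a shell of members that raises $u$ far away.

\section{Results}

\subsection{Bounds for every target}

The function $h_R(y)=|y|^2/(R^2+|y|^2)$ is a soft indicator of $\{|y|>R\}$.

\begin{theorem}\label{thm:free}
Let $X$ be stable for $\mu\in\mathcal P(\R^d)$, and place the origin at any member. For every $R>0$, with $T=N\mu(h_R)$,
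\[
\Bigl|\sum_ih_R(x_i)-T\Bigr|\le2+2\sqrt T .
\]
\end{theorem}

In the plane the error is much smaller and can be localized anywhere.

\begin{theorem}\label{thm:plane}
There is an absolute constant $C$ with the following property. Let $X$ be stable for $\mu\in\mathcal P(\R^2)$ and have diameter $D$. For every $\varphi\in C^4$ supported in a disc of radius $r$,
\[
\Bigl|\sum_i\varphi(x_i)-N\mu(\varphi)\Bigr|\le C\log^2\Bigl(2N+\frac Dr\Bigr)\max_{0\le j\le4}r^j\|\nabla^j\varphi\|_\infty .
\]
Moreover, $D\le24N\int|y|\dd\mu$.
\end{theorem}

Thus the support points of any planar target with a finite mean integrate a fixed $\varphi\in C_c^4$ with error $O(N^{-1}\log^2N)$. The theorem applies to the posterior predictive laws of both benchmarks in \cite{hcc}. The disc may lie on the lighter of their two tail axes.

\subsection{The threshold for tail recovery}

\begin{theorem}\label{thm:tail}
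Let $(\mu_N)$ have tail index $a$, and take a stable $N$-point ensemble for each $\mu_N$. Let $k\to\infty$ and $k/N\to0$. Then
\[
|x|_{(k)}/b\to1\qquad\text{and}\qquad\widehat a_k\to a
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $a<2$, in arbitrary dimensions $d_N$;
\item[(ii)] $a=2$ and $k\ge N^\epsilon$ for some $\epsilon>0$, in arbitrary dimensions $d_N$;
\item[(iii)] $d_N=2$ and $k/\log^3N\to\infty$, for every $a>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fail}
Let $a>2$, let $d>3+4/(a-2)$ be odd, and set
\[
\gamma=\frac{d-3}{2(d-1)},\qquad c=\frac{a\gamma-1}{a-1}\in(0,\tfrac12).
\]
Along a sequence $N\to\infty$ there are targets $\mu_N\in\mathcal P(\R^d)$ and ranks $k=N^{c+o(1)}$ such that
\[
\sup_{R\ge1}\bigl|R^a\mu_N(|y|>R)-1\bigr|\to0 ,
\]
the optimal $N$-point ensemble is unique up to order, and it has no member outside the radius $b=(N/k)^{1/a}$. Moreover, $|x|_{(k)}/b\to2^{-1/a}$, and $\widehat a_{k'}\to\infty$ whenever $1\le k'=o(k)$.
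\end{theorem}

Consequently, tail recovery at all polynomial ranks holds for all sequences of index $a$, in all dimensions, if and only if $a\le2$. For Pareto tails this is exactly the range of infinite variance.

\begin{remark}
Theorem~\ref{thm:tail} depends on the choice of loss. Replace $-|x-y|$ by $\kappa(x-y)=e^{-|x-y|^2}$, and let $\mu$ be a bivariate Student law of index $a<2$. Then $\kappa*\mu\asymp(1+|x|)^{-2-a}$. Stability gives $\kappa*\mu(x_i)\ge\kappa*\mu(z)-\max_j\kappa(z-x_j)$ for all $z$. Comparing areas, some $z$ with $|z|=O(\sqrt{N\log N})$ is at distance at least $2\sqrt{\log N}$ from every member. Hence all members lie within radius $O(\sqrt{N\log N})$, although the target assigns $N^{1-a/2-o(1)}$ members to the outside.
\end{remark}

Appendix~\ref{app:free} proves Theorem~\ref{thm:free}. Appendices~\ref{app:plane}, \ref{app:tail} and~\ref{app:fail} prove Theorems~\ref{thm:plane}, \ref{thm:tail} and~\ref{thm:fail}.

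\section{Conclusion}

In the plane, the energy distance asks for the correct tail down to polylogarithmic ranks, whatever the tail index. Errors in smoothed counts beyond the bound of Theorem~\ref{thm:plane}, relative to the posterior predictive law, must come from the model or its optimization. Without a restriction on dimension, the worst-case guarantee extends exactly to index two.

\paragraph{Limitations.}
We do not show that training reaches a stable ensemble, and stability is stronger than local minimality. The constant in Theorem~\ref{thm:plane} is not computed. Theorem~\ref{thm:tail} treats the Hill estimator of the norm, whereas \cite{hcc} uses coordinates. The targets in Theorem~\ref{thm:fail} are singular and depend on $N$, so it does not show failure for a fixed smooth target.

\paragraph{Future work.}
We do not know the critical index in a fixed dimension $d\ge3$, or whether Theorem~\ref{thm:plane} holds in $\R^3$ or without its logarithms.

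\appendix

\section{Dimension-free estimates}\label{app:free}

Write $r=|x|$ and $r'=|y|$, and call a positive semidefinite kernel \emph{positive}. Sums and products of positive kernels are positive.

\begin{proposition}\label{prop:H}
Let $H(x,y)=(r+r')K(x,y)$. Then $H-rr'$, $H$ and $K$ are positive.
\end{proposition}

\begin{proof}
All three vanish when $x=0$ or $y=0$. Elsewhere, $(r+r')^{-1}=\int_0^\infty e^{-tr}e^{-tr'}\dd t$ is positive. Hence so is $q=2(rr'+x\cdot y)/(r+r')^2$, which takes values in $[0,1]$. Since $|x-y|=(r+r')\sqrt{1-q}$,
\[
H=(r+r')^2\bigl(1-\sqrt{1-q}\bigr)=(rr'+x\cdot y)\Bigl(1+\sum_{j\ge1}c_jq^j\Bigr),\qquad c_j>0 .
\]
This proves the first two claims, and $K=H/(r+r')$ gives the third.
\end{proof}

We use this together with the symmetrization identity
\begin{equation}\label{eq:sym}
\int g(|x|)\,K\tau(x)\,\tau(\mathrm dx)=\frac12\iint\bigl(g(r)+g(r')\bigr)K(x,y)\,\tau(\mathrm dx)\tau(\mathrm dy).
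\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $g(r)=r/(R^2+r^2)$. The kernel in \eqref{eq:sym} is bounded and equals
\[
\frac{(R^2+rr')H(x,y)}{(R^2+r^2)(R^2+r'^2)} .
\]
By Proposition~\ref{prop:H}, it stays positive after subtracting $h_R(x)h_R(y)$. Hence $\sigma(gu)\ge\frac12\sigma(h_R)^2$.

The origin is a member and $u(0)=0$. So \eqref{eq:stable} gives $u(x_i)\le|x_i|$, and $u(y)\ge-|y|$ for all $y$. Therefore
\[
\tfrac12\sigma(h_R)^2\le\sigma(gu)\le\sum_ih_R(x_i)+T=\sigma(h_R)+2T .
\]
It follows that $|\sigma(h_R)-1|\le\sqrt{1+4T}$.
\end{proof}

\begin{proposition}\label{prop:point}
Let $\tau$ have compact support and mass zero, and let $G=K\tau$. For $|x|=R>0$,
\[
G(x)^2\le8R^2\int\frac{G(y)}{R+|y|}\,\tau(\mathrm dy),\qquad G(x)^2\le8R\int\frac{|y|\,G(y)}{R+|y|}\,\tau(\mathrm dy).
\]
\end{proposition}

\begin{proof}
Put $\tau_R=\tau/(R+|y|)$ and $I=\iint H\dd\tau_R\dd\tau_R$. We have $G(x)=\int H(x,y)\,\tau_R(\mathrm dy)$ and $H(x,x)=4R^2$. Cauchy--Schwarz gives $G(x)^2\le4R^2I$. By \eqref{eq:sym}, the two integrals in the statement equal
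\[
\tfrac12\iint(H+2RK)\dd\tau_R\dd\tau_R\ge\tfrac12I\quad\text{and}\quad\tfrac12\iint(RH+2rr'K)\dd\tau_R\dd\tau_R\ge\tfrac R2I .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:escape}
For a stable ensemble, any origin and any $\rho>0$, we have $\#\{i:|x_i|\ge\rho\}\le24N\mu(h_\rho)$.
\end{proposition}

\begin{proof}
For a member $x$ with $|x|\ge\rho$, put $e_x=x/|x|$ and
\[
\phi_x(y)=1-e_x\cdot\frac{x-y}{|x-y|},\qquad\phi_x(x)=1 .
\]
The two unit vectors differ by at most $2|y|/|x|$, so $0\le\phi_x\le2\min(1,|y|^2/\rho^2)\le4h_\rho$. The one-sided derivative of $u$ at $x$ in direction $-e_x$ is $-\sigma(\phi_x)-\sigma(\{x\})$. It is at least $-1$ by \eqref{eq:stable}. As $x$ is a member,
\[
\sum_j\phi_x(x_j)\le N\mu(\phi_x)+N\mu(\{x\})\le6N\mu(h_\rho).
\]
Suppose there are $n\ge1$ such members. For any two of them, $\phi_x(y)+\phi_y(x)\ge2-|e_x-e_y|$. The average of $|e_x-e_y|^2$ over all ordered pairs is at most $2$. Summing the display over these members gives $(1-1/\sqrt2)n^2\le6nN\mu(h_\rho)$.
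\end{proof}

Since $h_\rho(y)\le|y|/(2\rho)$, every member satisfies $|x_i|\le12N\int|y|\dd\mu$. This is the diameter bound in Theorem~\ref{thm:plane}.

\section{The plane}\label{app:plane}

We identify $\R^2$ with $\R^2\times\{0\}\subset\R^3$. Constants in this appendix are absolute.

\subsection{A barrier for an arbitrary finite set}

\begin{proposition}\label{prop:barrier}
Let $Z\subset\R^2$ have at most $N$ points, with $0\in Z$. Let $p\in\R^2$ satisfy $|p|=\dist(p,Z)=1$, and let $0<\varepsilon<1$. There is a compactly supported measure on $\R^2$ of mass zero,
\[
\tau=\delta_p+\lambda-\sum_{z\in Z}\lambda_z\delta_z,\qquad\lambda\ge0,
\]
such that $G=K\tau$ and $\psi(x)=\int|x-y|^{-1}\tau(\mathrm dy)$ have the following properties.
\begin{enumerate}
\item[(a)] $G\le0$ on $Z$, and $G\ge-\varepsilon|\cdot-p|$ on $\R^2$.
\item[(b)] $|G|\le4$ on $\R^3$, and $\tau$ has total variation at most $8N$.
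\item[(c)] $\int_{\{x\in\R^2:|x|\le R\}}|\psi|\dd x\le C(\log R+\varepsilon R)$ for $R\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\R^3$. Its elements satisfy $G(0)=0$ and $|G(x)-G(y)|\le\|G\|_{\mathcal H}\sqrt{2|x-y|}$. If $\varphi\in C_c^\infty(\R^3\setminus\{0\})$, then $\varphi=K(L\varphi)\in\mathcal H$ and $\langle G,\varphi\rangle_{\mathcal H}=\int GL\varphi$.

Let $G$ minimize $\frac12\|G\|_{\mathcal H}^2-G(p)$ over the closed convex set defined by (a). This set contains $0$ and small bumps at $p$, so the minimum is negative. Comparison with $tG$ for $t<1$ gives $\|G\|_{\mathcal H}^2\le G(p)\le\sqrt2\|G\|_{\mathcal H}$. Hence $0<G(p)\le2$ and $|G(x)|\le2\sqrt{|x|}$. The contact sets
\[
A=\{x\in\R^2:G(x)=-\varepsilon|x-p|\},\qquad Z_0=\{z\in Z:G(z)=0\}
\]
are therefore compact and disjoint, and neither contains $p$.

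Variations show that $LG-\delta_p$ is nonnegative off $Z_0$ and nonpositive off $A\cup\{0\}$. Near $0$ it is supported at one point. It involves no derivative of $\delta_0$, because $G$ is continuous. Thus $\tau=LG$ has the stated form, with $\lambda$ supported on $A$, with $\lambda_z=0$ off $Z_0$, and with $\lambda_z\ge0$ for $z\ne0$.

The function $G+\int|\cdot-y|\,\tau(\mathrm dy)$ is biharmonic with at most linear growth, so it is affine. Since $G=O(\sqrt{|x|})$, both its linear part and the mass of $\tau$ vanish. Hence $G=K\tau$.

\emph{Proof of (b).} Since $G\le0$ on $A$ and $G=0$ on $Z_0$, we have the inequality of measures
\begin{equation}\label{eq:sign}
G\,\tau\le2\delta_p .
\end{equation}
The second bound in Proposition~\ref{prop:point} gives $G^2\le16$. The first, with the origin moved to $z\in Z_0$, gives $|G(x)|\le4|x-z|$, because $|p-z|\ge1$. Near $z$, $G$ is $\lambda_z|x-z|$ plus a smooth function, so $|\lambda_z|\le4$. Zero total mass then gives $1+\lambda(A)\le4N$.

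\emph{Proof of (c).} We first bound $\psi$ on average. We have $G\in H^2_{\rm loc}(\R^3)$ and $\Delta G=-2\psi$. Fix $|x|\ge4$ and put $s=|x|/4$. Let $\eta$ be a standard cutoff, equal to $1$ on $B(x,s)$ and supported in $B(x,2s)$. By \eqref{eq:sign} and mollification,
\[
\int\nabla^2G:\nabla^2(\eta^4G)=8\pi\,\tau(\eta^4G)\le0 .
\]
Let $a_j=s^j\|\eta^j\nabla^jG\|_{L^2(B(x,2s))}$. The display gives $a_2\le C(a_1+a_0)$, and integration by parts gives $a_1^2\le Ca_0(a_2+a_1)$. Hence $a_2\le Ca_0$. By (b),
\begin{equation}\label{eq:avg}
\frac1{|B(x,s)|}\int_{B(x,s)}|\psi|\le\frac C{|x|^2}.
\end{equation}

Next put $\psi'=\psi-\varepsilon/|\cdot-p|$. We claim that $\psi'\le0$ on $A$. For $v\in\R^2$, let $k_t(v)$ be $4/t^2$ times the mean of $|v+h|-|v|$ over the planar circle $|h|=t$. Then $k_t\ge0$, and $k_t(v)\to1/|v|\in(0,\infty]$ as $t\to0$. Each $x\in A$ minimizes $G+\varepsilon|\cdot-p|$ on the plane, so
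\[
\int k_t(x-y)\,(\tau-\varepsilon\delta_p)(\mathrm dy)\le0 .
\]
Fatou's lemma applied to $\lambda$ proves the claim. In particular, the Newtonian potential of $\lambda$ is finite on $A$.

By Lusin's theorem, there are increasing compact sets $A_j\subset A$, with $\lambda(A\setminus A_j)\to0$, on which this potential is continuous. The potentials of $\lambda|_{A_j}$ and of the remainder are lower semicontinuous, so both are continuous on $A_j$. The continuity principle \cite[Ch.~I]{landkof} states that the potential of a compactly supported positive measure is continuous on $\R^3$ if its restriction to the support is continuous. It applies to $\lambda|_{A_j}$.

Define $\psi_j$ like $\psi'$, with $\lambda|_{A_j}$ in place of $\lambda$. Then $\psi_j\uparrow\psi'$. Each $\psi_j$ is continuous near $A_j$, nonpositive on $A_j$, and subharmonic off $A_j\cup\{0,p\}$. Its positive part $\psi_j^+$ is therefore subharmonic off $\{0,p\}$.

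By \eqref{eq:avg}, $\psi_j^+(x)\le C/|x|^2$ for $|x|\ge4$. Also, $\psi_j^+-|x-p|^{-1}-4|x|^{-1}$ is bounded above near $0$ and $p$ and vanishes at infinity. It is nonpositive by the maximum principle. Letting $j\to\infty$ and integrating over a planar disc gives
\[
\int_{|x|\le2R}\psi^+\dd x\le C(\log R+\varepsilon R).
\]
The two-dimensional Laplacian of $G|_{\R^2}$ is $-\psi$. For a standard planar cutoff $\eta$ at scale $R$,
\[
\int\eta|\psi|=2\int\eta\psi^++\int G\Delta\eta .
\]
The last term is bounded by (b). This proves (c).
\end{proof}

\subsection{Oscillation of the potential}

Let $Z$ be the set of members, and put $\ell(s)=\log(2N+D/s)$.

\begin{proposition}\label{prop:osc}
For a stable planar ensemble, $|u(x)-u(x_i)|\le Cs\,\ell(s)^2$ whenever $x\in\R^2$ and $|x-x_i|\le s$.
\end{proposition}

\begin{proof}
First consider $p\notin Z$ and a member nearest to it. Translate and rescale so that this member is $0$ and $|p|=1$. Then $u(0)=0$, and $u(p)\ge-1$ by \eqref{eq:stable}. We show that $u(p)\le C\ell(1)^2$.

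Let $w=\max_i\bigl(u(x_i)-|\cdot-x_i|\bigr)$ and $D'=\max(D,2)$. By \eqref{eq:stable}, $w\le u$ on $\R^2$, with equality on $Z$. Also $w(p)\le1$ and $0\le w+|\cdot|\le2D'$. Put $w_1=\eta\,(w+|\cdot|)$, where the cutoff $\eta$ equals $1$ for $|x|\le D'$ and vanishes for $|x|\ge2D'$. Then $w_1$ is $C$-Lipschitz. The function $u-w_1+|\cdot|$ is nonnegative and vanishes on $Z$. Integrating it against the measure of Proposition~\ref{prop:barrier} gives
\begin{equation}\label{eq:dual}
u(p)-1\le\tau(u)+\tau(|\cdot|)-\tau(w_1).
\end{equation}
By symmetry of $K$, (a) and (b),
\[
\tau(u)=\sigma(G)\le N\int\min(4,\varepsilon|y-p|)\,\mu(\mathrm dy),
\]
and the right side tends to $0$ with $\varepsilon$. The number $\tau(|\cdot|)$ is the limit of $\frac12(G(x)+G(-x))$ as $|x|\to\infty$, so it is at most $4$.

For the last term, let $w_2$ be the mollification of $w_1$ at scale $1/N$. By (b), $|\tau(w_1-w_2)|\le C$. Define the planar half-Laplacian
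\[
f(x)=(-\Delta)^{1/2}w_2(x)=\frac1{4\pi}\int_{\R^2}\frac{2w_2(x)-w_2(x+h)-w_2(x-h)}{|h|^3}\dd h .
\]
The numerator is bounded by $C\min(N|h|^2,|h|,D')$, so $|f|\le C\log(ND')$. For $|x|\ge6D'$ we also have $|f(x)|\le C(D'/|x|)^3$. Since $w_2=(2\pi)^{-1}|\cdot|^{-1}*f$, summing (c) over dyadic annuli gives
\[
|\tau(w_2)|=\frac1{2\pi}\Bigl|\int\psi f\Bigr|\le C\log(ND')\,(\log D'+\varepsilon D').
\]
Letting $\varepsilon\to0$ in \eqref{eq:dual} proves the bound on $u(p)$.

In the original scale, $|u(x)-u(z)|\le C\rho\,\ell(\rho)^2$, where $z$ is a member nearest to $x$ and $\rho=|x-z|\le s$. Since $\ell(\rho)\le\ell(s)+\log(s/\rho)$, this is at most $Cs\,\ell(s)^2$. Finally, $|u(z)-u(x_i)|\le2s$ by \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $W\in\R^2$ have density proportional to $(1+|w|^2)^{-5/2}$. The mean chordal distance from a point of $S^2$ to a uniform point is constant. In stereographic coordinates, this says that $\mathbb E|x+W|$ is a constant multiple of $\sqrt{1+|x|^2}$. Letting $|x|\to\infty$ shows that the constant is $1$. The potential on $\R^3$ therefore satisfies $u(x,t)=\mathbb E\,u(x+tW)$.

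Normalize $\max_jr^j\|\nabla^j\varphi\|_\infty=1$, and let $z$ be the center of the disc. Suppose first that some member satisfies $|x_i-z|\le4r$. Proposition~\ref{prop:osc} gives $|u(x)-u(x_i)|\le C\ell(r)^2(r+|x-x_i|)$ on the plane. Averaging over $W$ gives $|u-u(x_i)|\le Cr\ell(r)^2$ on $B(z,2r)\subset\R^3$. Extend $\varphi$ to $\tilde\varphi$ on $\R^3$ using a cutoff at scale $r$ in $t$. Then
\[
|\sigma(\varphi)|=\Bigl|\int_{\R^3}\bigl(u-u(x_i)\bigr)L\tilde\varphi\Bigr|\le C\ell(r)^2 .
\]
Otherwise $s=\dist(z,Z)>4r$. Apply the first case to a nonnegative bump supported in the open disc $B(z,s)$ and equal to $1$ on $B(z,s/2)$. This gives $N\mu(B(z,r))\le C\ell(s)^2\le C\ell(r)^2$. The disc contains no member, so the bound follows.
\end{proof}

\section{Order statistics and the Hill estimator}\label{app:tail}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We use Potter's bounds \cite{resnick}: for each $\delta>0$, $S(tR)/S(R)\le2t^{-a}\max(t^\delta,t^{-\delta})$ when $R$ and $tR$ are large. For large $N$ and $R$, they give $\mu_N(h_R)\le CS(R)$ if $a<2$, and $\mu_N(h_R)\le R^{-2+o(1)}$ if $a\ge2$. By Proposition~\ref{prop:escape}, some member lies within distance $C$ of the origin, and all members lie within distance $N^C$.

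Let $M_N=k^{-1}\sum_i\delta_{|x_i|/b}$. We claim that
\begin{equation}\label{eq:tail}
M_N((t,\infty))\to t^{-a}\quad(t>0),\qquad M_N((t,\infty))\le Ct^{-a/2}+o(1/\log N)\quad(\text{uniformly in }t\ge2).
\end{equation}
The first statement gives $|x|_{(k)}/b\to1$ and $|x|_{(k+1)}/b\to1$. Also,
\[
\widehat a_k^{-1}=\int_{|x|_{(k+1)}/b}^{N^C}M_N((t,\infty))\frac{\mathrm dt}t ,
\]
which tends to $1/a$ by \eqref{eq:tail}. It remains to prove the claim.

In case (iii), apply Theorem~\ref{thm:plane} to radial cutoffs between $tb$ and $\beta tb$, for fixed $\beta>1$. Since $\sigma$ has mass zero, the corresponding smoothed exceedance counts have error $O_\beta(\log^2N)=o(k/\log N)$. Letting $\beta\downarrow1$ gives the first statement. Taking $\beta=2$ gives the second.

In cases (i) and (ii), move the origin to a member of bounded norm. This affects neither Definition~\ref{def:index} nor \eqref{eq:tail}, since $b\to\infty$. For fixed $t$, and uniformly for $t\ge1$, the quantity $T=N\mu_N(h_{tb})$ is $O(k)$ in case (i) and at most $kN^{o(1)}$ in case (ii). The error in Theorem~\ref{thm:free} is thus $o(k)$ in case (i) and $o(k/\log N)$ in case (ii). For $t\ne1$, put
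\[
f_t(r)=\frac{t^2h_t(r)-h_1(r)}{t^2-1}=\frac{r^4}{(t^2+r^2)(1+r^2)} .
\]
Since $a<4$, Theorem~\ref{thm:free} and Potter's bounds give $M_N(f_t)\to\int_0^\infty f_t(r)\,ar^{-a-1}\dd r$. With $v=(1+r^2)^{-1}$, we have $f_t=h_1^2/(1+(t^2-1)v)$. The functions $(1+(t^2-1)v)^{-1}$ span a dense subspace of $C[0,1]$, because a measure annihilating them has all moments zero. So the measures $h_1^2M_N$, whose masses are bounded, converge weakly on $[0,\infty]$ to $h_1^2\,ar^{-a-1}\dd r$. This gives the first statement in \eqref{eq:tail}.

The second statement follows in case (i) from Proposition~\ref{prop:escape}. In case (ii), use $\mathbf 1_{\{r>1\}}\le10f_2(r)$, Theorem~\ref{thm:free} at scales $tb$ and $2tb$, and the bound $\int f_2(|y|/R)\dd\mu_N\le CS(R)$.
\end{proof}

\section{Optimal ensembles that omit the tail}\label{app:fail}

Let $d=2m-1\ge5$ and fix a unit vector $e$. We first construct a nonnegative potential that vanishes on a ball and on a segment. We then replace its source on the sphere by small atoms, and finally prove optimality.

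\subsection{The potential}

\begin{proposition}\label{prop:U}
There are $\Lambda\ge5$ and $C$, depending only on $d$, with the following property. Let $R>\Lambda$, and let $\omega\ge0$ be a measure on $\{-te:t\ge\Lambda\}$ with $\int|y|\dd\omega\le1/16$. Then there are a measure $\lambda\ge0$ on $[\Lambda,R]e$ and a bounded continuous $U\ge0$ on $\R^d$ such that
\begin{enumerate}
\item[(a)] $U=0$ on the unit ball and on $[\Lambda,R]e$;
\item[(b)] $LU=-\lambda-\omega$ off the unit sphere;
\item[(c)] $U(x)\le C(|x|-1)^{m-1}$ for $1\le|x|\le2$, and $\lambda(|y|>t)\le Ct^{-2}$ for $t\ge\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V(r)=c_d\int_1^rs^{-2}(1-s^{-2})^{m-2}\dd s$, normalized by $V(\infty)=1$. It is a combination of $1,r^{-1},r^{-3},\dots,r^{2-d}$. Each power is a multiple of some $\Delta^j|x|$, so $LV(|x|)=0$ for $|x|>1$. The function $V$ vanishes to order exactly $m-1$ at $r=1$. For large $r$, $V'\asymp r^{-2}$ and $-V''\asymp r^{-3}$.

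\emph{Boundary corrections.} We use two standard facts \cite{ggs}. The Kelvin transform $f^*(x)=|x|f(x/|x|^2)$ preserves solutions of $Lf=0$. The Dirichlet problem for $L$ in the unit ball, which prescribes derivatives of order below $m$, has a unique solution, and it depends continuously on the data in $C^\infty$.

For $y\in\R e$ with $|y|\ge2$, let $H_y$ solve this problem with the boundary data of $K(\cdot,y)^*$. These data are bounded in $C^\infty$ uniformly in $y$. Let $H_0$ solve it with the data of $|x|$. Then $H_0-|x|$ is the Green function with pole $0$. Its value $H_0(0)$ at the pole equals its energy, and so is positive. Put
\[
\alpha_y=H_y(0)/H_0(0),\qquad B_y=\alpha_y+(H_y-\alpha_yH_0)^* .
\]
Then $LB_y=0$ outside the ball, and $B_y-K(\cdot,y)$ vanishes to order $m$ on the sphere. Because $H_y-\alpha_yH_0$ vanishes at $0$, the function $B_y(r\theta)$ is smooth in $(1/r,\theta)\in[0,1]\times S^{d-1}$, uniformly in $y$. It is also symmetric about the axis $\R e$. Hence
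\begin{equation}\label{eq:B}
|B_y|+r^2|\partial_rB_y|+r^3|\partial_r^2B_y|\le C,\qquad|B_y(r\theta)-B_y(re)|\le C(1-\theta\cdot e).
\end{equation}

\emph{Choice of $\lambda$.} Set $U=0$ in the ball. Outside it, set
\[
U=V(|\cdot|)+B-\int K(\cdot,y)\,(\lambda+\omega)(\mathrm dy),\qquad B=\int B_y\,(\lambda+\omega)(\mathrm dy).
\]
This satisfies (b). Write $F(t)=V(t)+B(te)$, and identify the positive axis with $(0,\infty)$. We choose $\lambda$ to solve
\begin{equation}\label{eq:lambda}
2\lambda=\Bigl(\frac{F(\Lambda)}\Lambda-F'(\Lambda)\Bigr)\delta_\Lambda-F''\,\mathbf 1_{(\Lambda,R)}\dd t+F'(R)\,\delta_R .
\end{equation}
The right side is affine in $\lambda$. By \eqref{eq:B}, it has Lipschitz constant $C/\Lambda$ in total variation. For large $\Lambda$ there is therefore a solution, of total variation at most $C/\Lambda$. The mass of $\omega$ is at most $1/\Lambda$. So $B$ satisfies \eqref{eq:B} with constant $C_1/\Lambda$, where $C_1$ depends only on $d$.

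Fix a large $t_0\ge16C_1$, and then take $\Lambda\ge t_0$ large. On $[t_0,\infty)$ the function $F$ is increasing and concave, and $F(\Lambda)=1+O(1/\Lambda)$. Thus $\lambda\ge0$ and $\lambda(\{\Lambda\})\ge1/(4\Lambda)$. For $\Lambda\le t<R$ we have $\lambda((t,\infty))=F'(t)/2$. This and the vanishing orders on the sphere give (c).

For $s,t>0$, $K(te,se)=2\min(s,t)$ and $K(te,-se)=0$. Hence \eqref{eq:lambda} gives
\[
U(te)=\begin{cases}F(t)-tF(\Lambda)/\Lambda,&1\le t\le\Lambda,\\0,&\Lambda\le t\le R,\\F(t)-F(R),&t\ge R.\end{cases}
\]
This proves (a).

\emph{Positivity.} For $1\le r=|x|\le t_0$, we have $U\ge V(r)-C(t_0)(r-1)^m/\Lambda\ge0$ if $\Lambda$ is large. Concavity and monotonicity of $F$ then give $U(te)\ge0$ for all $t\ge t_0$. Now let $x=r\theta$ with $r\ge t_0$, and put $\xi=1-\theta\cdot e$. For $t\ge\Lambda$,
\[
K(re,te)-K(x,te)=|x-te|-|r-t|\ge\frac{rt\xi}{r+t},\qquad K(x,-te)\le\frac{2rt\xi}{r+\Lambda}.
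\]
Keeping only the atom of $\lambda$ at $\Lambda$, we obtain
\[
U(x)-U(re)\ge\xi\Bigl(\frac r{4(r+\Lambda)}-\frac r{8(r+\Lambda)}-\frac{C_1}\Lambda\Bigr)\ge0 .\qedhere
\]
\end{proof}

\subsection{Discretization and optimality}

For $\tau$ of mass zero with a finite first moment, write $\|\tau\|^2=\iint K\dd\tau\dd\tau$. This is the squared energy norm.

\begin{proposition}\label{prop:opt}
There is $\varepsilon=\varepsilon(d)>0$ such that the following holds for all small $\delta>0$, with $Q=\varepsilon\delta^{2-m}$. There is a set $Z\subset\{|x|<2\}$ of $n\asymp\delta^{1-d}$ points, depending only on $\delta$ and $d$. For $R,\omega,\lambda$ as in Proposition~\ref{prop:U}, there are numbers $|c_z|\le1$ such that
\[
\sigma=\sum_{z\in Z}c_z\delta_z-Q\lambda-Q\omega
\]
has mass zero. Let $P$ be the counting measure of $Z$ together with finitely many points of $[\Lambda,R]e$, and let $N$ be its mass. Then $P$ is the unique optimal ensemble for $\mu=(P-\sigma)/N$.
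\end{proposition}

\begin{proof}
Constants depend only on $d$. The \emph{$s$-shell} is the set of points within distance $s$ of the unit sphere.

\emph{Smoothing.} Take a smooth radial function supported in the unit ball, with integral $1$ and vanishing moments of orders $2,4,\dots,2m-2$. Convolution with it at scale $\delta$ reproduces solutions of $Lf=0$, since their spherical means are even polynomials of degree at most $2m-2$ in the radius. Let $\tilde U$ be this convolution of $U$ on $\{|x|<3\}$, and let $\tilde U=U$ elsewhere. Then $\tilde U=U$ off the $\delta$-shell. By (c), $|\nabla^j\tilde U|\le C\delta^{m-1-j}$ on any $O(\delta)$-shell. Thus
\[
L\tilde U=T-\lambda-\omega ,
\]
where $T$ is supported in the $\delta$-shell and $|T|\le C\delta^{-m-1}$.

\emph{Atoms.} Local tensor-product Lagrange interpolation gives a bounded, compactly supported $\vartheta$ such that $If(y)=\sum_{z\in\delta\mathbb Z^d}f(z)\vartheta((y-z)/\delta)$ reproduces polynomials of degree at most $d+1$. Put
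\[
c_z=Q\int T(y)\,\vartheta\Bigl(\frac{y-z}\delta\Bigr)\dd y,\qquad E(x)=\int T(y)\Bigl(|x-y|-\bigl(I|x-\cdot|\bigr)(y)\Bigr)\dd y .
\]
Then $|c_z|\le CQ\delta^{d-m-1}=C\varepsilon$. The coefficients vanish outside the set $Z$ of lattice points in the $C_0\delta$-shell, for a large constant $C_0$.

By Taylor's theorem, the bracket in $E$ is bounded by $C\delta(1+|x-y|/\delta)^{-d-1}$, and its $x$-gradient by $C(1+|x-y|/\delta)^{-d-2}$. Therefore
\begin{equation}\label{eq:E}
Q|E|\le C\varepsilon\delta,\qquad Q\operatorname{Lip}E\le C\varepsilon,\qquad Q|\nabla^jE(x)|\le C_j\varepsilon\delta^3|x|^{-d-1}\quad(|x|\ge2),
\end{equation}
where the last bound uses Taylor's theorem and $\|T\|_{L^1}\le C\delta^{-m}$.

The bounded function $u=Q(\tilde U+E)$ satisfies $Lu=\sigma$. Testing against cutoffs at scales tending to infinity shows that $\sigma$ has mass zero, because $2m>d$. Then $u-K\sigma$ is bounded and polyharmonic, hence constant. For small $\varepsilon$ we have $|c_z|\le1$, so $\mu$ is a probability measure.

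\emph{Comparison.} Let $P'\ne P$ be the counting measure of another $N$-point ensemble, and put $\tau=P'-P$. The increase in $N^2J_\mu$ is $\|\tau\|^2+2\tau(u)$.

Let $\zeta$ be a standard cutoff, equal to $1$ on the $C_0\delta$-shell and supported in the $2C_0\delta$-shell. Put $w=Q(\zeta\tilde U+E)$. The difference $u-w=Q(1-\zeta)U$ is nonnegative and vanishes on the support of $P$. Hence $\tau(u)\ge\tau(w)$. We have $|w|\le C_2\varepsilon\delta$ and $\operatorname{Lip}w\le C\varepsilon$. Choose a cutoff $\chi$ equal to $1$ for $|x|\le2$ and to $0$ for $|x|\ge3$, and split
\[
w=w_1+w_2,\qquad w_1=\chi\,(w+C_2\varepsilon\delta)\ge0 .
\]

For $z\in Z$, let $s_z=\min(\dist(z,\operatorname{supp}P'),\delta/2)$. Match each $z$ having $s_z<\delta/2$ to a nearest point of $P'$. This matching is injective. Using the Lipschitz bound for matched points and $0\le w_1\le C\varepsilon\delta$ for the others gives $\tau(w_1)\ge-C\varepsilon\sum_zs_z$.

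To bound this sum, take $\phi\in C_c^\infty(B(0,1))$ with $\phi(0)=1$, and set $f=\sum_{s_z>0}s_z\phi((\cdot-z)/s_z)$. The summands have disjoint supports, which avoid $P'$. So $\tau(f)=-\sum s_z$ and $\|Lf\|^2=\int fLf=C\sum s_z$. Cauchy--Schwarz for $K$ gives $|\tau(f)|\le\|\tau\|\,\|Lf\|$. Hence $\sum s_z\le C\|\tau\|^2$.

By \eqref{eq:E}, the derivatives of $w_2$ up to order $d+2$ have $L^1$ norm at most $C\varepsilon$. Fourier inversion in polar coordinates then writes $w_2(x)=\int_{S^{d-1}}g_\theta(\theta\cdot x)\dd\theta$ with $\operatorname{Lip}g_\theta\le C\varepsilon$. Since $\tau$ is integer-valued,
\[
|\tau(w_2)|\le C\varepsilon\iint\bigl|\tau(\theta\cdot x>t)\bigr|\dd t\dd\theta\le C\varepsilon\iint\tau(\theta\cdot x>t)^2\dd t\dd\theta=C'\varepsilon\|\tau\|^2 .
\]
The last identity holds because $|x|$ is a constant multiple of $\int|\theta\cdot x|\dd\theta$. It also shows that $\|\tau\|>0$. Altogether, $\|\tau\|^2+2\tau(u)\ge(1-C\varepsilon)\|\tau\|^2>0$ for small $\varepsilon$.
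\end{proof}

\subsection{A Pareto radial law}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
The hypothesis on $d$ is equivalent to $a\gamma>1$. Let $\delta\to0$ in Proposition~\ref{prop:opt}. Put $N_0=\lceil n\log n\rceil$ and $r_j=(N_0/j)^{1/a}$. Since $\gamma=(m-2)/(d-1)$, we have $Q=N_0^{\gamma+o(1)}$. Let $k$ be the largest integer with $kr_k\le Q/32$. Then
\[
k=N_0^{c+o(1)},\qquad kr_k\asymp Q,\qquad r_k\to\infty .
\]

Radii will be measured from $x_*=\Lambda e$. Take $R=\Lambda+r_k$. Define $\omega$ on the ray $\{x_*-re:r>r_k\}$ by
\[
Q\,\omega(|y-x_*|>r)=N_0r^{-a}\qquad(r\ge r_k).
\]
For small $\delta$ this is admissible, since $r_k\ge2\Lambda$ and $\int|y|\dd\omega\le\frac a{a-1}kr_k/Q\le1/16$. Let $P$ consist of $Z$ and the points $x_*+r_je$ for $k<j\le N_0$. Then $N=N_0-k+n\sim N_0$. By Proposition~\ref{prop:opt}, $P$ is the unique optimal ensemble for $\mu_N=(P-\sigma)/N$.

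For $r\ge r_k$ we have $N\mu_N(|y-x_*|>r)=N_0r^{-a}$ exactly. For $1\le r<r_k$,
\[
N\mu_N(|y-x_*|>r)=N_0r^{-a}+O(1)+O\bigl(n\mathbf 1_{\{r\le\Lambda+2\}}\bigr)+O(Qr^{-2}).
\]
The errors come from rounding, from $Z$ and from $\lambda$. Relative to $N_0r^{-a}$, they are $O(1/k)$, $O(1/\log n)$ and $O(Q/(kr_k^2))=O(1/r_k)$, the last because $a>2$. All three tend to zero uniformly.

Move the origin to $x_*$, and dilate by $(N/N_0)^{1/a}\to1$. This preserves optimality and the uniform Pareto approximation. The largest norms of the members become $(N/j)^{1/a}$ for $j=k+1,k+2,\dots$. No member lies beyond $b=(N/k)^{1/a}$, and $|x|_{(k)}=2^{-1/a}b$ for large $N$. Finally, $\widehat a_{k'}^{-1}\le a^{-1}\log(1+k'/k)\to0$ when $k'=o(k)$.
\end{proof}

\end{document}
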